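\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\OS}{\mathrm{OS}}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{A Short Proof of the Edge Bounds for Cluster Assignment in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weakly connected directed graphs, with opposite edges allowed, whose automorphism group has orbits of given sizes. Sharf and Zelazo used such graphs to assign agents to clusters, and bounded their minimum number of edges from above and below. We give a short, self-contained proof of both bounds for arbitrary orbit sizes. The construction is theirs, but we tell its orbits apart by one number, the count of vertices reachable from a given vertex. This removes the induction and the case analysis from the argument. The same idea gives a graph with at most one edge more than twice the minimum, in time polynomial in the number of vertices.
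\end{abstract}

\section{Introduction}\label{sec.intro}

Many tasks require a multi-agent system (MAS) to split into groups, each of which agrees on a value of its own. Such clustering has been obtained from antagonistic interactions \cite{Altafini2013} and from pinning control \cite{Qin2013}, and it has been analyzed by network optimization \cite{Burger2013}. It can also come from \emph{symmetry}. In a diffusively coupled network of identical agents and identical controllers, under suitable passivity assumptions, agents in the same orbit of the automorphism group of the graph reach the same steady-state output \cite{Sharf2019}.

This led Sharf and Zelazo \cite{Sharf2022} to ask how many edges a weakly connected directed graph needs if its orbits are to have sizes $r_1,\ldots,r_k$. Give each pair $\{i,j\}$ the weight $\lcm(r_i,r_j)$. Their main theorem states that the answer is at least the weight of a lightest spanning tree, and at most the weight of a lightest spanning path plus $\min_i r_i$. The only proofs we know are the original one and its more detailed presentation in \cite[Theorems 2 and 3]{Sharf2022b}. Related ingredients occur earlier for undirected graphs. Klickstein and Sorrentino \cite{Klickstein2018} count the edges between two clusters from both sides and wire clusters by modular arithmetic. Poto\v{c}nik and Toledo \cite{Potocnik2020} describe graphs with a cyclic group of automorphisms by generalized voltage graphs.

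In this work we simplify the proof. The delicate point is to show that the graph built for the upper bound has no unintended symmetry that merges two clusters. In \cite{Sharf2022,Sharf2022b} this is done by recovering each cluster from the graph. One sets aside the case $k=1$, arranges that the last cluster has no internal edges, identifies it by its out-degrees, and recovers the other clusters by backward induction. We observe that no cluster needs to be recovered. The graph contains a directed path through all the clusters along which the number of reachable vertices strictly decreases, so the vertices of that path lie in different orbits. For the lower bound, we apply divisibility to the number of edges rather than to the degrees, which removes the argument with greatest common divisors and coprime factors.

The graph, its cyclic symmetry, the reason it is connected, and the use of double counting along a spanning tree all come from \cite{Sharf2022}. Counting reachable vertices is a classical device, used to show that a finite weakly connected vertex-transitive digraph is strongly connected; see, e.g., \cite{Cameron1999}. Our contribution is its use here. As a by-product we obtain an upper bound based on trees rather than paths, which appears to be new.

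Section \ref{sec.background} recalls the setting and proves the one fact about orbits that we need. Section \ref{sec.cluster} proves the theorem, and then gives the tree-based bound and an example. Section \ref{sec.conclusion} concludes.

\paragraph*{Notations}
A directed graph $\G=(\V,\EE)$ has a finite vertex set $\V$ and a set $\EE$ of ordered pairs of distinct vertices, written $x\to y$. The opposite edges $x\to y$ and $y\to x$ may both be present, and count as two edges. The graph is \emph{weakly connected} if it is connected when directions are ignored. A tree or path \emph{on} $[k]=\{1,\ldots,k\}$ is an undirected tree or path with vertex set $[k]$. We write $\lcm$ for the least common multiple.

\section{Symmetries and Reachability in Networks}\label{sec.background}

\subsection{Diffusive Coupling}
In a diffusively coupled network, each vertex carries an agent and each edge carries a controller. A controller reads the difference of the outputs at its two ends and feeds its response back to them with opposite signs. The direction of the edge fixes these signs, so the relevant symmetries are those that preserve directions. We refer to \cite{Sharf2019} for the link between these symmetries and steady states. That link only motivates our results, all of which are statements about graphs.

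\subsection{Automorphisms, Orbits, and Reachable Sets}
An \emph{automorphism} of $\G$ is a permutation of $\V$ that maps $\EE$ onto itself. Two vertices are \emph{exchangeable} if some automorphism sends one to the other. The classes of this equivalence relation are the \emph{orbits} of the automorphism group $\Aut(\G)$.

\begin{prop}\label{prop.reach}
If $\G$ has a directed path from $x$ to $y$ but none from $y$ to $x$, then $x$ and $y$ lie in different orbits.
\end{prop}
\begin{proof}
Let $R(v)$ be the set of vertices reachable from $v$ by directed paths, including $v$. Then $R(y)\subseteq R(x)\setminus\{x\}$, so $|R(y)|<|R(x)|$. But automorphisms preserve $|R(\cdot)|$.
\end{proof}

\section{Edge Bounds for Cluster Assignment}\label{sec.cluster}

We use the terminology of \cite{Sharf2022}, where OS abbreviates ``orbit structure.''

\begin{defn}
A \emph{graph of type} $\OS(r_1,\ldots,r_k)$ is a weakly connected directed graph with exactly $k$ orbits, whose sizes are $r_1,\ldots,r_k$.
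\end{defn}

The following is Theorem 2 of \cite{Sharf2022}.

\begin{thm}\label{thm.main}
Fix positive integers $r_1,\ldots,r_k$. For a tree $\T$ on $[k]$, put $w(\T)=\sum_{\{i,j\}\in\T}\lcm(r_i,r_j)$, and let
\begin{align}
m&=\min_{\T\text{ tree on }[k]}w(\T),\\
M&=\min_{\T\text{ path on }[k]}w(\T)+\min_{i\in[k]}r_i.\label{eq.M}
\end{align}
\begin{itemize}
\item[i)] No graph of type $\OS(r_1,\ldots,r_k)$ has fewer than $m$ edges.
\item[ii)] Some graph of type $\OS(r_1,\ldots,r_k)$ has at most $M$ edges.
\end{itemize}
\end{thm}

\begin{proof}
i) Take such a graph, with orbits $V_i$ of size $r_i$. For $i\ne j$, let $e_{ij}$ count the edges between $V_i$ and $V_j$, in either direction. Automorphisms preserve $V_j$ and act transitively on $V_i$, so all vertices of $V_i$ meet equally many of these edges. Hence $e_{ij}$ is a multiple of $r_i$, and likewise of $r_j$. By weak connectivity, the pairs $\{i,j\}$ with $e_{ij}>0$ contain a tree $\T$ on $[k]$. Therefore $|\EE|\ge\sum_{\{i,j\}\in\T}e_{ij}\ge w(\T)\ge m$.

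ii) Renumber so that the path $1,2,\ldots,k$ attains the minimum in \eqref{eq.M}, and choose $s$ with $r_s=\min_i r_i$. Take disjoint vertex sets $V_j=\{v^j_t:t\in\Z\}$ for $j\in[k]$, with the subscript read modulo $r_j$, so that $|V_j|=r_j$. Let $\G$ be the union, over all $t\in\Z$, of the directed paths
\[
P_t:\quad v^1_t\to v^2_t\to\cdots\to v^k_t
\]
and the edges $v^s_t\to v^s_{t+1}$, with loops discarded.

\emph{Size.} As functions of $t$, the pair $(v^j_t,v^{j+1}_t)$ has period $\lcm(r_j,r_{j+1})$ and the pair $(v^s_t,v^s_{t+1})$ has period $r_s$. So there are at most $M$ edges.

\emph{Connectivity.} The paths $P_t$ cover the vertices, and each $P_t$ meets or is joined to $P_{t+1}$ in $V_s$. So $\G$ is weakly connected.

\emph{Symmetry.} The shift $v^j_t\mapsto v^j_{t+1}$ permutes the edges, so it is an automorphism. Hence each $V_j$ lies within one orbit.

\emph{Separation.} For $i<j$, the path $P_0$ leads from $v^i_0$ to $v^j_0$. No directed path leads back, as no edge lowers the superscript. By Proposition \ref{prop.reach}, $V_i$ and $V_j$ lie in different orbits. Thus the orbits are exactly $V_1,\ldots,V_k$.
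\end{proof}

Algorithm \ref{alg.build} records the construction, allowing any tree $\T$ and a cycle in each cluster indexed by a set $S$. The proof above takes the path $1,2,\ldots,k$ and $S=\{s\}$, which gives the graph of \cite[Algorithm 1]{Sharf2022}.

\begin{algorithm}[h]
\caption{Building a graph from shifted copies of a tree}
\label{alg.build}
{\bf Input:} Sizes $r_1,\ldots,r_k$, a tree $\T$ on $[k]$, a nonempty $S\subseteq[k]$.\\
{\bf Output:} A directed graph.
\begin{algorithmic}[1]
\State Create the vertices $v^j_t$, for $j\in[k]$ and $t$ modulo $r_j$.
\For{$\{i,j\}\in\T$ with $i<j$, and $0\le t<\lcm(r_i,r_j)$}
\State Insert $v^i_t\to v^j_t$.
\EndFor
\For{$j\in S$ with $r_j>1$, and $0\le t<r_j$}
\State Insert $v^j_t\to v^j_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem.general}
The first three steps in the proof of ii) apply to every input of Algorithm \ref{alg.build}, with $P_t$ replaced by the copy of $\T$ on $v^1_t,\ldots,v^k_t$. The output has at most $w(\T)+\sum_{j\in S}r_j$ edges, it is weakly connected, and each $V_j$ lies within one orbit. Only separation can fail.
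\end{rem}

\begin{rem}
Although \cite{Sharf2022} speaks of both directed and oriented graphs, its theorem requires that opposite edges be allowed: the only graph of type $\OS(2)$ is a pair of opposite edges. The graph in the proof of ii) has one such pair if $\min_i r_i=2$, and none otherwise. The proof of i) remains valid if loops or parallel edges are admitted.
\end{rem}

Evaluating $M$ is a problem of traveling-salesman type, whereas $m$ only requires a minimum spanning tree. The obstacle to using trees in the construction is that clusters may merge \cite[Remark 1]{Sharf2022b}. The reachability argument overcomes this at the cost of at most one edge per vertex. Nothing in the rest of this section is needed for Theorem \ref{thm.main}.

\begin{cor}\label{cor.tree}
Let $r_1,\ldots,r_k$ be positive integers with sum $n$, and let $\mu$ be the least number of edges in a graph of type $\OS(r_1,\ldots,r_k)$. A graph of this type with at most $m+n\le 2\mu+1$ edges can be constructed in time polynomial in $n$.
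\end{cor}

\begin{proof}
Sort the sizes so that $r_1\le\cdots\le r_k$, and call $\{j,j+1\}$ a \emph{link} if $r_j=r_{j+1}$. Kruskal's algorithm scans the pairs in order of weight and keeps those that close no cycle; it returns a minimum spanning tree however ties are broken \cite[Ch.~23]{Cormen2009}. Run it with weights $\lcm(r_i,r_j)$, breaking ties in favor of links. Every pair containing an index of size $a$ has weight at least $a$. These indices are therefore still isolated when the scan reaches the links of weight $a$, which form a path on them. So the resulting tree $\T$ has weight $m$ and contains every link.

Apply Algorithm \ref{alg.build} to $\T$ with $S=[k]$. By Remark \ref{rem.general}, it remains to separate $v^i_0$ from $v^j_0$ for $i<j$. No edge lowers the superscript, so no directed path leads from $v^j_0$ to $v^i_0$. If $r_i=r_j$, the links give a directed path from $v^i_0$ to $v^j_0$, and Proposition \ref{prop.reach} applies. If $r_i\ne r_j$, the strongly connected components of the two vertices, which are $V_i$ and $V_j$, have different sizes. So again the vertices are not exchangeable.

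Both algorithms run in time polynomial in $n$. Finally, $m\le\mu$ by Theorem \ref{thm.main}, and $n\le\mu+1$ by weak connectivity.
\end{proof}

When all sizes are equal, $M=n$ is at least as good a bound as $m+n$. In the next example, $m+n$ is far smaller than $M$ and is asymptotically exact.

\begin{exam}\label{exam.star}
Let $q\ge5$, and take the sizes $1,a_1,\ldots,a_q$, where $a_i=1+i\cdot q!$ are the numbers familiar from G\"odel's $\beta$-function. They are pairwise coprime: a prime dividing $a_i$ and $a_j$, $i<j$, would divide $(j-i)\,q!$ and hence $q!$, which is impossible. In any tree rooted at the index of size $1$, the edge from the index of size $a_i$ to its parent weighs at least $a_i$, with equality for the star. So $m=\sum_i a_i=n-1$, and $qa_q/2\le m\le 2q^2q!$. Every spanning path contains a pair of weight $a_ia_j>(q!)^2$, so $M/m\to\infty$ as $q\to\infty$.

Consider any graph of this type, with orbits $\{o\},V_1,\ldots,V_q$ and $|V_i|=a_i$. Charge to $V_i$ the edges inside it, the edges between it and $o$, and half of each edge between it and another $V_j$. If an edge of the last kind exists, the proof of i) shows that the charge is at least $a_ia_j/2\ge2a_i$. Otherwise, by connectivity and transitivity, every vertex of $V_i$ is adjacent to $o$. Any further edge at a vertex of $V_i$ has at least $a_i$ images under automorphisms. So the charge is again at least $2a_i$, unless $V_i$ consists of leaves, each attached to $o$ by a single edge, in which case it is $a_i$. Leaves attached to $o$ in the same direction are exchangeable, so at most two of the $V_i$ are exceptional. Hence $\mu\ge2m-2a_q$, and
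\[
(2-4/q)\,m\;\le\;\mu\;\le\;m+n\;=\;2m+1.
\]
In particular $\mu>m+1$, so Theorem \ref{thm.main} would be false with ``tree'' in place of ``path'' in \eqref{eq.M}.
\end{exam}

\section{Conclusions}\label{sec.conclusion}

We gave a short proof of the edge bounds of Sharf and Zelazo for weakly connected directed graphs with prescribed orbit sizes. The lower bound holds because the number of edges between two orbits is a common multiple of their sizes. For the upper bound, a cyclic shift keeps each cluster within one orbit, and one-way reachability keeps different clusters apart. The same reasoning, applied to a suitable minimum spanning tree, gives a graph with at most one edge more than twice the minimum.

\end{document}
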